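# Sample Now, Set the Threshold Later: Nearly Optimal Control of Variance Under Buffer and Link Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Flow records arrive at routers and travel to a collector through a tree of finite buffers and rate-limited links. We give an online sampler for this setting whose size estimates are unbiased and uncorrelated. On every input, its total variance is at most $1+O(1/s^2)$ times that of the best unbiased sampler that knows all traffic in advance. The factor is explicit, and it is below 1.01 for $s=25$. It does not depend on the traffic, the buffer sizes, the link rates or the tree.**

**For this guarantee each router gets $s\ge2$ spare buffer places and may pass $s$ extra records to the collector when the measurement closes. Each intermediate station gets the combined benchmark buffers of its subtree, plus $s$ places per router below it. Nodes work in synchronous rounds and exchange three control numbers per node per round. The sampler is threshold sampling with thresholds computed after export, by a recursion that runs backward in time. For one router and a benchmark buffer $B\ge2$, it attains the factor $1+\varepsilon$ with $B+O(\varepsilon^{-1/2})$ places. We prove that, for small $\varepsilon$, any sampler that fixes its estimates at export needs $\Omega(B\varepsilon^{-1/2})$ places.**

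***Index Terms*—Competitive Analysis, Flow Measurement, Priority Sampling, Queues, Threshold Sampling**

## I. Introduction

Records $i=1,\dots,n$ with sizes $x_i>0$ arrive at a device that can store $B$ of them and has a link of limited rate to a collector. The collector will later be asked for the total size $X(C)$ of some class $C$ of records. When records arrive faster than the link removes them, the device must sample. A clairvoyant device, knowing all future traffic, would choose the sampling probabilities that make the best use of the buffer and the link.

How close can an online device come? We show that it can come arbitrarily close on every input, using a number of spare buffer places that depends only on the closeness required. The result extends to trees of such devices.

### A. Motivation

*1) Threshold sampling and its control:* Duffield, Lund and Thorup [7] found the best tradeoff between variance and expected sample volume. For a threshold $z$, a record of size $x$ is kept with probability $\min\{1,x/z\}$ and reported with size $\max\{x,z\}$. Traffic fluctuates while export capacity is limited, so much of their paper concerns how $z$ should change over time. They propose feedback rules driven by recent sample counts, prove convergence for the mean volume of a fixed population, and test the rules on traces. They also ask that control of volume and variance survive resampling along a tree of routers and mediation stations. They give no variance guarantee for changing traffic.

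*2) A single window:* Later work settled the case of one window with a budget of $k$ samples. Priority sampling [8] with $k+1$ samples has total variance no greater than that of any unbiased scheme with $k$ samples [14]. VarOpt sampling [4] attains the optimum with exactly $k$. These results do not say how to use a link that drains the buffer while records are still arriving. In that case every interval of time imposes a budget, and the budgets overlap.

*3) The apparent need for foresight:* Suppose a burst of small records of total size 1 arrives, and the link sends one record per unit time. If nothing follows, the best plan sends $B$ samples of weight $1/B$. If a much larger burst follows after time $B/2$, the best plan sends $B/2$ samples of weight $2/B$ and gives the buffer to the new burst. The first sample leaves before the device knows which case holds.

However, the two plans can send the same records during the first $B/2$ time units. Only the weights differ, and the collector can assign those later.

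### B. Contribution

*1) The main result:* Our sampler gives each record a random priority and runs a bounded priority queue at every node. Its output turns out to be a threshold sample, with a threshold that depends on the router and the time of arrival. The collector recovers these thresholds from two numbers per node per round.

With $s\ge2$ spare places per router, and the other allowances stated in Section II-C, the total variance is at most

$$\kappa_s=\frac{2\pi/(s+1)}{\sin\big(2\pi/(s+1)\big)}=1+\frac{2\pi^2}{3(s+1)^2}+O(s^{-4}) \tag{1}$$

times the clairvoyant optimum. For example, $\kappa_3=\pi/2$, $\kappa_{10}<1.06$ and $\kappa_{25}<1.01$. No statistical assumption is made about the traffic, and link capacities may vary arbitrarily. The factor does not compound from one stage of the tree to the next.

*2) Outline:* Section II defines the model and the sampler, and shows that the estimates are unbiased and uncorrelated. Section III proves the variance bound and shows that its order in $s$ is exact for this sampler. Section IV gives lower bounds for samplers that decide on arrival, that fix estimates at export, or that have small buffers at mediation stations. Section V discusses related work, and Section VI concludes.

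## II. Sampling Under Buffer and Link Limits

### A. Collection trees

The nodes form a tree directed toward the collector, which has no limits. The leaves are *routers* and the other nodes are *stations*. We write $v^+$ for the parent of node $v$, and $m_v$ for the number of routers in the subtree of $v$. This subtree includes $v$.

Time consists of rounds $t=1,\dots,T$. In each round, children act before parents. A node first takes in records one at a time: new records if it is a router, and those just sent by its children if it is a station. It may discard records at any moment, and must do so to stay within its buffer. It then sends at most $M_{v,t}$ records to its parent and may carry the rest over to the next round. The capacities $M_{v,t}$ are arbitrary nonnegative integers.

A record is *delivered* if it reaches the collector by the end of round $T$. We call $(v,t)$ a *position*. A record is *present* there if $v$ carries it into round $t$ or takes it in during that round.

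The input consists of the records, their arrival positions and the capacities. It is arbitrary, but does not depend on the random choices of the sampler.

### B. The clairvoyant benchmark

A *sampler* is any randomized procedure that obeys these rules and produces estimates $\widehat x_i$ with $\mathsf E\widehat x_i=x_i$, where $\widehat x_i=0$ unless $i$ is delivered. It is *online* if each action depends only on the past. We estimate $X(C)$ by $\widehat X(C)=\sum_{i\in C}\widehat x_i$, and measure a sampler by its total variance

$$V=\sum_i\mathsf{Var}\,\widehat x_i .$$

For uncorrelated estimates, $V$ equals the sum of $\mathsf{Var}\,\widehat X(C)$ over the classes of any partition of the records. This is the criterion of [7].

If a sampler delivers $i$ with probability $p_i$, the Cauchy–Schwarz inequality gives $x_i^2\le p_i\mathsf E\widehat x_i^2$. Hence

$$V\ge\sum_i x_i^2\,\frac{1-p_i}{p_i}. \tag{2}$$

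Fix buffer sizes $B_v\ge1$. Let $V^*$ be the infimum of $V$ over all samplers with these buffers and the capacities $M_{v,t}$. The infimum includes centrally coordinated samplers that know the entire input in advance.

### C. The queue sampler

Fix an integer $s\ge2$. Let $\overline B_v$ be the sum of $B_u$ over the subtree of $v$. Our sampler uses buffers of size

$$K_v=\overline B_v+s\,m_v. \tag{3}$$

In particular, a router has $B_v+s$ places. The sampler obeys the capacities $M_{v,t}$, except that in the closing round $T$ it uses $M_{v,T}+s\,m_v$. For a single router, this exception amounts to reading $s$ more records from the buffer when a query is made.

On arrival, record $i$ receives the *priority* $y_i=x_i/u_i$, where the $u_i$ are independent and uniform on $(0,1)$. Ties have probability zero, and we disregard them. In round $t$, node $v$ does the following.

1. *Intake.* Whenever it would hold more than $K_v$ records, it discards the one of lowest priority. Let $D_{v,t}$ be the highest priority so discarded, or 0 if there is none.
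2. *Export.* It sends records in decreasing order of priority until the link is full or the buffer is empty. Let $A_{v,t}$ be the highest priority left, or 0 if there is none.
3. *Purge.* After all nodes have exported, it discards any record whose priority is below $D_{w,t}$ for some ancestor $w$.

We call this the *queue sampler*. It needs no notice of $T$ before round $T$. For a single router, step 3 is empty.

### D. Thresholds and renormalization

Set $z_{v,T+1}=\infty$ at every node, and give the collector threshold 0 in every round. Working backward in time and away from the collector, define

$$z_{v,t}=\max\big\{z_{v^+,t},\ D_{v,t},\ \min\{A_{v,t},\,z_{v,t+1}\}\big\}. \tag{4}$$

Let $z_i$ be the threshold at the arrival position of record $i$. The collector uses

$$\widehat x_i=\begin{cases}\max\{x_i,z_i\}&\text{if $i$ is delivered,}\\0&\text{otherwise.}\end{cases} \tag{5}$$

For $t\le T$ the thresholds are finite, and (4) has two immediate consequences.

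**(P1)** If $w$ is $v$ or an ancestor of $v$, then $z_{v,t}\ge z_{w,t}\ge D_{w,t}$.

**(P2)** If $A_{v,t}>z_{v,t}$, then $t<T$ and $z_{v,t+1}\le z_{v,t}$.

We first show that these thresholds describe the sample exactly.

**Lemma 1:** *A record of priority $y$ present at $(v,t)$ is delivered if and only if $y>z_{v,t}$. In that case the threshold never increases along the rest of its route.*

*Proof:* We use induction, taking later rounds first and parents before children.

Suppose $y>z_{v,t}$. By (P1), the record is neither discarded at intake nor purged at this position. If it is sent, it moves to $(v^+,t)$, whose threshold is no larger. Otherwise $A_{v,t}\ge y$, and by (P2) it moves to $(v,t+1)$, whose threshold is no larger. In both cases it is delivered.

Conversely, suppose the record is delivered. The survivors of intake outrank all records discarded at intake, so $y>D_{v,t}$. If the record is sent in this round, then $y>A_{v,t}$ and, by induction, $y>z_{v^+,t}$. Thus $y>z_{v,t}$.

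If it is carried over, then $y>z_{v,t+1}$ by induction. It survived the purge, so $y>D_{w,t}$ for every ancestor $w$. Expanding (4) along the path to the collector gives

$$z_{v,t}\le\max_w\max\{D_{w,t},z_{w,t+1}\},$$

where $w$ ranges over $v$ and its ancestors. Since $z_{w,t+1}\le z_{v,t+1}$, the right side is less than $y$. ∎

### E. Bias and covariance

The thresholds depend on the priorities, so unbiasedness needs proof. Raising a priority can change the order of export at every node on the record's path. The next lemma shows that, for a delivered record, it changes no threshold.

**Lemma 2:** *Suppose $y_i>z_i$. Replacing $y_i$ by any other value greater than $z_i$ leaves every threshold unchanged.*

*Proof:* Put $\zeta=z_i$. Call a record *high* if its priority exceeds $\zeta$, and *low* otherwise. Let $\Gamma$ be the set of positions whose threshold in the original run is at most $\zeta$. Record $i$ arrives in $\Gamma$.

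We claim that at every position the two runs have the same low records and the same number of high records present. We also claim that outside $\Gamma$ they have the same high records, and that these do not include $i$. We use induction in the order of execution.

At a position in $\Gamma$, the original run has $D_{v,t}\le\zeta$, so at most $K_v$ high records are present. Both runs therefore keep all their high records and discard the same low ones. They have the same $D_{v,t}$, and they send the same low records and equally many high ones. At a position outside $\Gamma$, intake and export are identical.

It follows that the purge levels of the two runs agree. By (P1), a purge in $\Gamma$ removes only low records. This propagates the first claim.

For the second claim, consider the records that reach a position $(v,t)\notin\Gamma$. New arrivals do not include $i$. By (P1), the children of $v$ are outside $\Gamma$ in round $t$, so they send identical records. If $(v,t-1)\notin\Gamma$, the records carried over are identical too. If $(v,t-1)\in\Gamma$, then (P2) forces $A_{v,t-1}\le\zeta$, and neither run carries over a high record. This completes the induction.

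Thus every $D_{v,t}$ is unchanged. Each $A_{v,t}$ is also unchanged, unless $(v,t)\in\Gamma$ and both of its values exceed $\zeta$. In that case $z_{v,t+1}\le\zeta$ by (P2), so both values give the same minimum in (4). Backward induction in (4) finishes the proof. ∎

**Theorem 1:** *For the queue sampler on any input:*

*(i) $\mathsf E\widehat x_i=x_i$, and $\mathsf E\widehat x_i\widehat x_j=x_ix_j$ for $i\ne j$.*

*(ii) The sum of $z_i(z_i-x_i)^+$ over the delivered records of a class $C$ is an unbiased estimator of $\mathsf{Var}\,\widehat X(C)$.*

*(iii) If $L(z)$ is the number of undelivered records with priority above $z$, then*

$$V=\int_0^\infty 2z\,\mathsf EL(z)\,dz. \tag{6}$$

*Proof:* Let $J$ contain one or two records, and fix all priorities outside $J$. If the members of $J$ outrank all other records, they are all delivered. Indeed, every buffer has at least two places, and every link has capacity at least two in round $T$.

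Take any two assignments of priorities to $J$ under which all of $J$ is delivered. They can be raised, one coordinate at a time, to a common assignment. By Lemmas 1 and 2 they have the same thresholds. Denote these by $\tau_j$ for $j\in J$; they depend only on the priorities outside $J$.

The same lemmas show that all of $J$ is delivered exactly when $y_j>\tau_j$ for every $j\in J$. These events are conditionally independent, with probabilities $x_j/\max\{x_j,\tau_j\}$. Together with (5), this gives (i).

For $J=\{i\}$, the conditional mean of $\widehat x_i$ is $x_i$ and its conditional variance is $x_i(\tau_i-x_i)^+$. The latter is also the conditional mean of the contribution of $i$ to the sum in (ii). Since the estimates are uncorrelated, (ii) follows.

Finally, $y_i$ has density $x_i/y^2$ on $(x_i,\infty)$. So $x_i(\tau_i-x_i)^+$ is the conditional mean of $y_i^2\,\mathbf 1\{y_i\le\tau_i\}$. Hence $V$ is the expected sum of the squared priorities of the undelivered records, which is (6). ∎

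### F. Computational issues

A node needs a double-ended priority queue of $K_v$ records, and spends $O(\log K_v)$ amortized time on each record it handles. A record carries its priority and arrival position.

In each round a node reports $D_{v,t}$ and $A_{v,t}$ to the collector, and receives from its parent the largest $D_{w,t}$ among its ancestors. We do not charge these three numbers against the link capacities. Their number does not depend on the traffic.

A single router receives nothing. If its rounds are delimited by export opportunities, then a round with no export has $D_{v,t}=A_{v,t}=0$. All the control data can therefore travel with the exported records.

## III. Control of Variance

We now compare the queue sampler with an arbitrary competitor.

**Theorem 2:** *Fix any tree, any input and any $s\ge2$. Let $p_i$ be the delivery probabilities of any sampler with buffers $B_v$ and capacities $M_{v,t}$. The queue sampler, with the buffers (3) and the closing round of Section II-C, satisfies*

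$$V\le\sum_i x_i^2\left[(1-p_i)+\kappa_s\frac{(1-p_i)^2}{p_i}\right]. \tag{7}$$

*Consequently $V\le\kappa_sV^*$.*

By (6), it suffices to bound the mean loss $\mathsf EL(z)$ at each level $z$. We first eliminate the tree, the buffers and the links from this problem. What remains is a random walk on the $s$ spare places of each router.

### A. Reduction to the spare places

For a finite real sequence $\xi$, define

$$F(\xi)=\max_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sum_{i\in I}\xi_i-s\Big), \tag{8}$$

where $\mathcal I$ ranges over families of disjoint intervals of indices, including the empty family. As a maximum of affine functions, $F$ is convex.

Fix $z>0$. Now call a record *high* if $y_i>z$, and let $N_i$ be the indicator of this event. Let $R_u$ be the list of records arriving at router $u$, in order of arrival.

**Lemma 3:** *For every outcome of the priorities,*

$$L(z)\le\sum_{u}F\big((N_i-p_i)_{i\in R_u}\big),$$

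*where the sum is over routers.*

*Proof:* Let $\Omega$ be the set of positions $(v,t)$ with $t\le T$ and $z_{v,t}>z$. Write $N(\Omega)$ and $p(\Omega)$ for the sums of $N_i$ and $p_i$ over records that arrive in $\Omega$.

Call $(v,t)\in\Omega$ a *head* if $(v^+,t)\notin\Omega$. By (P1), the part of $\Omega$ in each round is the disjoint union of the subtrees of its heads. Call a head *open* if $\min\{A_{v,t},z_{v,t+1}\}>z$, and *closed* otherwise. Put

$$H=\sum_{\text{open }(v,t)}M_{v,t}+\sum_{\text{closed }(v,t)}\overline B_v .$$

Let $\mu$ be the sum of $m_v$ over the heads that are closed or belong to round $T$.

We first count the high records that the queue sampler moves out of $\Omega$.

- At an open head, a high record remains after export. The link was therefore filled with high records. Their number is $M_{v,t}$, plus $s\,m_v$ if $t=T$.
- At a closed head, (4) gives $D_{v,t}>z$, so the node holds $K_v$ high records after intake. If $A_{v,t}\le z$, they are all sent. Otherwise $z_{v,t+1}\le z$, and those not sent leave $\Omega$ by being carried over. None is purged, because $z_{v^+,t}\le z$.

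By Lemma 1, a high record outside $\Omega$ stays outside and is delivered. The records just counted are therefore distinct, arrived in $\Omega$, and are delivered. All high records arriving outside $\Omega$ are delivered as well. Hence

$$L(z)\le N(\Omega)-H-s\mu. \tag{9}$$

Keep $\Omega$ and its heads fixed, and consider any run of the competitor. A delivered record that arrives in $\Omega$ leaves it for the first time from some position $(u,t)$, lying in the subtree of a head $(v,t)$.

If this head is open, then $z_{u,t+1}\ge z_{v,t+1}>z$. Waiting would keep the record in $\Omega$, or leave it undelivered if $t=T$. So it leaves over the link of $v$, which at most $M_{v,t}$ records can do. If the head is closed, the record is among those held after intake by the nodes of its subtree in round $t$. There are at most $\overline B_v$ of these. Taking expectations over the competitor's choices gives

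$$p(\Omega)\le H. \tag{10}$$

Finally, divide the rounds that each router spends in $\Omega$ into maximal intervals. Suppose such an interval for router $u$ ends in round $t$. Either $t=T$, or $z_{u,t+1}\le z$ and the head above $(u,t)$ is closed. A head $(v,t)$ ends at most $m_v$ intervals in this way, so there are at most $\mu$ intervals in all.

By (9) and (10), $L(z)\le N(\Omega)-p(\Omega)-s\mu$. Using these intervals in (8) proves the lemma. ∎

### B. Overflow of an inhomogeneous walk

Let $\xi_1,\dots,\xi_n$ be independent with values in $\{-1,0,1\}$. Put $a_i=\mathsf P[\xi_i=1]$ and $b_i=\mathsf P[\xi_i=-1]$. Define a walk on $\{0,\dots,s\}$ by

$$W_0=0,\qquad W_i=\min\{s,(W_{i-1}+\xi_i)^+\}.$$

Let $G$ count its *overflows*, that is, the indices with $W_{i-1}=s$ and $\xi_i=1$. On any interval, the sum of the $\xi_i$ is at most $s$ plus the number of overflows there. Thus

$$F(\xi)\le G. \tag{11}$$

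If the step probabilities are constants $a$ and $b$, the stationary overflow rate is

$$h(a,b)=\frac{a}{1+(b/a)+\dots+(b/a)^s},\qquad h(0,b)=0. \tag{12}$$

The function $h$ is continuous and homogeneous of degree one. We show that it suffices to charge each step its own stationary rate, however the probabilities vary.

**Lemma 4:** $\mathsf EG\le\sum_i h(a_i,b_i)$.

*Proof:* By continuity we may assume that every $b_i>0$. For $r\ge0$, replace $a_i$ by $a_i(r)=\min\{a_i,rb_i\}$, keeping $b_i$ fixed. Let $g(r)$ be the resulting mean of $G$. Then $g(0)=0$, and for large $r$ we recover the original mean.

The function $g$ is continuous and piecewise polynomial. Away from finitely many points,

$$g'(r)=\sum_{i:\,rb_i<a_i}b_i\Delta_i,\qquad \Delta_i=\mathsf E[G\mid\xi_i=1]-\mathsf E[G\mid\xi_i=0]. \tag{13}$$

Fix $r>0$. Let $Z(r)=\sum_{k=0}^sr^k$, and let $\pi(k)=r^k/Z(r)$ for $0\le k\le s$. One step of the walk, started from $\pi$, changes the probability of $\{k,\dots,s\}$ by

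$$a_j(r)\pi(k-1)-b_j\pi(k)\le0\qquad(1\le k\le s).$$

Each step also preserves stochastic order. Since $W_0=0$, every $W_{i-1}$ is stochastically dominated by $\pi$.

Condition on $W_{i-1}=k$, and compare the cases $\xi_i=1$ and $\xi_i=0$ using the same later steps. If $k=s$, the overflow counts differ by one. Otherwise the two walks stay one apart until they merge at a boundary. Merging at the top produces one extra overflow, and merging at the bottom produces none. So the expected difference is the probability that an unconstrained walk from $k$ reaches $s$ before $-1$ within the remaining steps.

Define the increasing function

$$\varphi(k)=\frac{\sum_{j=0}^k r^{-j}}{\sum_{j=0}^s r^{-j}},\qquad \varphi(-1)=0.$$

For $0\le k<s$, the expected change of $\varphi$ in step $j$ is a positive multiple of $a_j(r)-rb_j$, which is at most zero. By optional stopping, the probability above is at most $\varphi(k)$. Therefore

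$$\Delta_i\le\sum_{k=0}^s\pi(k)\varphi(k)=\frac{r^s\sum_{d=0}^s(s+1-d)\,r^d}{Z(r)^2}=\frac{d}{dr}\,\frac{r^{s+1}}{Z(r)}.$$

Insert this in (13) and integrate. Index $i$ contributes at most $b_ir^{s+1}/Z(r)$ evaluated at $r=a_i/b_i$, which is $h(a_i,b_i)$. ∎

### C. Summing over levels

*Proof of Theorem 2:* At level $z$, the $N_i$ are independent with means $q_i=\min\{1,x_i/z\}$. Take further independent indicators $N_i'$ with means $p_i$. By convexity of $F$ and Jensen's inequality, replacing $N_i-p_i$ by $N_i-N_i'$ cannot decrease the mean of $F$.

The variable $N_i-N_i'$ equals $1$ with probability $q_i(1-p_i)$, and $-1$ with probability $p_i(1-q_i)$. Lemma 3, inequality (11) and Lemma 4 now give

$$\mathsf EL(z)\le\sum_i h\big(q_i(1-p_i),\ p_i(1-q_i)\big). \tag{14}$$

Substitute this in (6) and consider one term, dropping its index. It vanishes if $p=1$, so assume $p<1$.

For $z\le x$ the term equals $1-p$. This range contributes $x^2(1-p)$. For $z>x$, homogeneity of $h$ shows that the contribution is

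$$2\int_x^\infty h\big(x(1-p),\,p(z-x)\big)\,dz=\frac{x^2(1-p)^2}{p}\cdot2\int_0^\infty\frac{dw}{1+w+\dots+w^s}.$$

Put $\nu=s+1$, so that the last integrand is $(1-w)/(1-w^\nu)$. Euler's principal value integral is

$$\mathrm{PV}\!\int_0^\infty\frac{w^{k-1}}{1-w^\nu}\,dw=\frac\pi\nu\cot\frac{k\pi}\nu\qquad(0<k<\nu).$$

Using it with $k=1,2$ gives

$$2\int_0^\infty\frac{dw}{1+w+\dots+w^s}=\frac{2\pi}\nu\Big(\cot\frac\pi\nu-\cot\frac{2\pi}\nu\Big)=\kappa_s. \tag{15}$$

This proves (7). Since $\kappa_s\ge1$ and $(1-p)+(1-p)^2/p=(1-p)/p$, comparison with (2) gives $V\le\kappa_sV^*$. ∎

### D. Rate of convergence

Steady traffic shows that the order $1/s^2$ cannot be improved for the queue sampler.

**Theorem 3:** *Take one router with $B=1$ and link capacity 1. Let two records of size 1 arrive in each round. Then*

$$\liminf_{T\to\infty}\frac V{V^*}\ge\frac{1+\kappa_{2s+1}}2\ge1+\frac{\pi^2}{12(s+1)^2}.$$

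*Proof:* Sending a random member of each pair shows that $V^*\le2T$.

For $z<1$ all records are high, and $\mathsf EL(z)/T\to1$. For $z>1$, the number of high records left after each round before the last is the walk of Section III-B, with $a=z^{-2}$ and $b=(1-1/z)^2$. Hence $\mathsf EL(z)/T\to h(a,b)$. Apply Fatou's lemma to (6) and put $w=z-1$:

$$\liminf_{T\to\infty}\frac VT\ge1+2\int_0^\infty\frac{dw}{(1+w)(1+w^2+\dots+w^{2s})}.$$

The denominator is $1+w+\dots+w^{2s+1}$, so the right side is $1+\kappa_{2s+1}$ by (15). The last inequality of the theorem follows from $\theta/\sin\theta\ge1+\theta^2/6$. ∎

## IV. Limits on Other Forms of Control

The queue sampler evicts records that it has admitted, postpones renormalization, and uses larger buffers at stations. We show that none of these features can simply be dropped.

An online sampler has *ratio* $\rho$ if $V\le\rho V^*$ on every input. In this section we let the online sampler hand over all its buffered records at the end, which only strengthens the lower bounds.

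To build clairvoyant samplers we use systematic selection [11]. Lay intervals of lengths $p_i\le1$ end to end, shift the integer lattice by a uniform amount, and select the records whose intervals contain a lattice point. Give each selected record the estimate $x_i/p_i$. This attains equality in (2). The number selected from any run of consecutive records is at most the ceiling of its mean.

### A. Deciding on arrival

The feedback rules of [7] decide the fate of each record when it arrives. Under a hard limit, no rule of this kind has a finite ratio.

**Theorem 4:** *Consider one router with benchmark buffer $B$. Suppose an online sampler has buffer $K$ and discards records only on their arrival. For every $J\ge1$ there is an input with sizes in $[2,2^J]$ and $V^*>0$ on which*

$$V\ge\Big(\frac{BJ}{4K}-\frac18\Big)V^*.$$

*Proof:* Use one round with link capacity $B$. Present $J$ groups in succession, where group $j$ has $2B$ records of size $2^j$. At most $K$ records are admitted, so some group $j$ has expected admissions at most $K/J$. End the input after that group.

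By (2) and convexity, $V\ge4^j(4B^2J/K-2B)$. The total size $X$ is at most $4B\,2^j$. Systematic selection with $p_i=Bx_i/X$ gives $V^*\le X^2/B\le16B\,4^j$. Finally, $V^*>0$ because there are more than $B$ records. ∎

### B. Fixing estimates at export

Call an online sampler *prompt* if it fixes $\widehat x_i$ when record $i$ is sent. It may evict and resample freely before then. This class includes priority sampling or VarOpt run on successive windows, however the windows are chosen.

**Theorem 5:** *There is an absolute constant $\gamma>0$ with the following property. For one router with benchmark buffer $B\ge2$, every prompt sampler with buffer $K\ge B$ has ratio at least $1+\gamma(B/K)^2$.*

*Proof:* Let the link have capacity 1. Put

$$b=B-1,\qquad m=\lceil22K/b\rceil,\qquad \ell=2bm.$$

We use random traffic with $m^2$ phases of $2\ell$ rounds each. In round $t$, two records of size $g_t/2$ arrive. Initially $g_t=1$. At the midpoint of each phase, $g_t$ is multiplied by $1+1/m$ or $1-1/m$ according to an independent fair coin. Thus $(g_t)$ is a martingale with $1\le\mathsf Eg_t^2\le e$. Put $S=\mathsf E\sum_tg_t^2$, so that $S\le2e\ell m^2$.

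Consider the prompt sampler on given traffic. Let $w_t$ be the expected estimate attached to the record sent in round $t$, counting 0 if none is sent. It depends only on $g_1,\dots,g_t$. Put $Q_t=\sum_{u\le t}(g_u-w_u)$.

By unbiasedness, the estimates of the at most $K$ records handed over at the end have expected sum $Q_T$. Jensen's inequality and the Cauchy–Schwarz inequality give

$$V+\sum_ix_i^2\ge\sum_tw_t^2+\frac{Q_T^2}K .$$

Use $w_t^2\ge g_t^2-2g_t(Q_t-Q_{t-1})$ and sum by parts. The right side is at least

$$\sum_tg_t^2+2\sum_{t<T}Q_t(g_{t+1}-g_t)-2g_TQ_T+\frac{Q_T^2}K .$$

The second sum has mean zero over the traffic. The last two terms total at least $-Kg_T^2$. Since $\ell\ge44K\ge16eK$,

$$\mathsf E\Big[V+\sum_ix_i^2\Big]\ge S-\frac{\ell}{16}. \tag{16}$$

Now consider a clairvoyant sampler, and let $\eta=1/(2m)$. In a phase where traffic rises, it takes one sample per round on average. In a phase where traffic falls, it takes $1+\eta$ per round in the first half and $1-\eta$ in the second. The two records of a round get equal probabilities.

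We have $\ell\eta=B-1$. So systematic selection takes at most $k+B-1$ records from any $k$ consecutive rounds, and at most $k$ from the last $k$ rounds. A first-in first-out buffer of size $B$ therefore delivers them all.

One sample per round contributes $g_t^2$ to the sum of second moments. Relative to this, a falling phase that starts at level $g$ saves

$$\ell g^2\left[\frac\eta{1+\eta}-\frac{(1-2\eta)^2\,\eta}{1-\eta}\right]\ge\ell g^2\eta^2 .$$

The expected total saving is at least $m^2\ell\eta^2/2=\ell/8$. Hence $\mathsf E[V^*+\sum_ix_i^2]\le S-\ell/8$.

With (16), this gives $\mathsf E[V-V^*]\ge\ell/16$, while $\mathsf EV^*\le2e\ell m^2$. The ratio is therefore at least $1+1/(32e\,m^2)$. Since $m\le45K/B$, the theorem follows. ∎

Thus for small $\varepsilon$ a prompt sampler needs $\Omega(B/\sqrt\varepsilon)$ places to have ratio $1+\varepsilon$. By Theorem 2, the queue sampler needs only $B+O(1/\sqrt\varepsilon)$.

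### C. Memory at stations

Suppose $m\ge2$ routers feed one station, and every benchmark buffer has size $B$. Formula (3) gives the station $B+m(B+s)$ places. When $m$ is large and $s$ is small relative to $B$, nearly all of these are necessary.

**Theorem 6:** *In this tree, an online sampler with router buffers $B+s$ and a finite ratio needs at least $m(B-s)$ places at the station.*

*Proof:* Give every link capacity $B$, and take $T=m+1$. In round 1 each router receives $B$ unit records. In round 2 one router receives $B$ more.

A clairvoyant sampler empties that router first and then forwards one batch per round. So $V^*=0$, and the online sampler must lose no record on any of the $m$ possible inputs.

Its behavior in round 1 is the same on all of them. Every router must therefore end that round with at most $s$ records. The station has then taken in at least $m(B-s)$ records in that round. ∎

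## V. Alternative Methods and Related Work

*1) Reservoir methods:* The priorities $x_i/u_i$ are those of sequential Poisson sampling [12] and priority sampling [8]. The latter paper also proves zero covariance for a single reservoir. Szegedy [14] proved near optimality in that setting; see [6] for a short proof of a related bound. VarOpt [4] builds on Chao's procedure [3]. Szegedy and Thorup [15] relate total variance to average variance over subsets.

For one isolated window, [4] and [14] are sharper than Theorem 2. Our result covers overlapping budgets and successive stages of export. We know of no earlier sampler that approaches the clairvoyant variance under these constraints with spare buffer space independent of $B$.

*2) Thresholds that depend on the data:* Conditioning on the other priorities is the method of [5] and [8]. Ting [16] develops it into a general theory of substitutable thresholds, which supplies unbiased estimators for many adaptive schemes. Lemma 2 verifies a property of this kind for (4), and Theorem 1(i)–(ii) then follows the established argument. Taking the maximum with the parent's threshold in (4) extends the composition rule for fixed thresholds in [7].

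*3) Buffer management:* Keeping and sending the most valuable packets is a standard policy; see the survey [9], and [10] for trees of merging buffers. Analyzing such a policy one value level at a time is related to the zero-one principle of Azar and Richter [1]. That literature maximizes the delivered value of given packets. Here the objective is the variance of unbiased estimates, and the competitor need not use priorities at all.

*4) Queues and scheduling:* Lemma 4 is in the spirit of the comparisons between queues with varying and constant arrival rates that grew out of Ross's conjecture [2], [13]. The quadratic cost in the proof of Theorem 5 is that of processor speed scaling [17], with the exported weight in the role of speed.

## VI. Conclusions and Further Questions

Near-optimal control of sample volume does not require predicting traffic. Priority queues decide which records to send, and recursion (4) later determines the weight of each. With the allowances of Section II-C, the total variance is within the factor $\kappa_s$ of the clairvoyant optimum on every input and every collection tree.

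Three questions remain. First, Theorem 3 concerns the queue sampler only, and we do not know whether another online sampler approaches the optimum faster than $1/s^2$. Second, our guarantee covers the sum of variances over any partition into classes. It does not compare each class separately with the benchmark. Third, in trees we assume that purge levels reach the nodes before the next round, and it would be useful to quantify the cost of delaying them. A single router needs no such assumption.
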